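\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[ruled, lined, linesnumbered]{algorithm2e}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Aut}{\mathsf{Aut}}
\newcommand{\Rel}{\mathsf{Rel}}
\newcommand{\Split}{\mathsf{Split}}
\newcommand{\Can}{\mathsf{Can}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand*{\defin}[1]{\textbf{\emph{#1}}}

\title{Single-exponential time suffices to distinguish\\ non-isometric point clouds and lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

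\begin{document}
\maketitle

\begin{abstract}
The geometric Weisfeiler--Lehman test of order $d-1$ determines a cloud of $n$ points in $\R^d$ up to isometry, but it has to color $n^{d-1}$ tuples. We study how cheap a complete isometry invariant can be as the dimension grows. For rational clouds, the best previous bound we know of is $d^{O(d)}$ times a polynomial in the input size. Our main result is a deterministic algorithm that computes a canonical form of such a cloud in time $2^{O(d)}\, n\, b^{O(1)}$, where $b$ is the number of bits per coordinate. We derive it from a canonical form for lattices of rank $d$ that is computed in time $2^{O(d)}b^{O(1)}$. In particular, the Lattice Isomorphism Problem can be solved in single-exponential time, which improves on the $d^{O(d)}$ algorithm of Haviv and Regev. Both results rest on a splitting theorem: to every lattice one can attach, in an isometry-invariant way, a nonempty family of only $2^{O(d)}$ subspaces of dimension between $d/3$ and $2d/3$.
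\end{abstract}

\section{Introduction}

{\bf Complete invariants and their cost.}
An isometry invariant of finite point clouds is \emph{complete} if it takes different values on any two non-isometric clouds. Interest in such invariants was renewed by the discovery that several descriptors and neural architectures used in chemistry are not complete \cite{PWB,PC}. Complete ones have since been found \cite{HAGD,WK,NPHC}. In particular, Delle Rose, Kozachinskiy, Rojas, Petrache and Barcel\'o \cite{DKRPB} proved that three iterations of the geometric Weisfeiler--Lehman (WL) test of order $d-1$ determine every cloud in $\R^d$.

The question behind that work is how efficient a complete invariant can be. Within the WL hierarchy the answer deteriorates quickly with the dimension. The test of order $k$ colors $n^k$ tuples and, as reported in \cite{DKRPB}, completeness in $\R^d$ requires $k=\Omega(d)$. The classical congruence tests of computational geometry also have $d$ in the exponent of $n$: they take time $O(n^{d-2}\log n)$ \cite{AMWW} and $O(n^{\lceil d/3\rceil}\log n)$ \cite{BK}. When $d$ is unbounded, the problem contains graph isomorphism \cite{Aku}.

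For clouds with rational coordinates, the dimension can be removed from the exponent of $n$. Evdokimov and Ponomarenko \cite{EP} gave a test whose running time is $2^{O(d^4)}$ times a polynomial. Arvind and Rattan \cite{AR} reduced the first factor to $d^{O(d)}$, and computed a canonical form within the same bound.

\medskip
{\bf Lattices and the factorial barrier.}
Arvind and Rattan pass to the lattice generated by the cloud. This leads to the \emph{Lattice Isomorphism Problem}: decide whether two lattices of rank $d$ are isometric or, equivalently, whether two positive definite quadratic forms are equivalent over $\Z$. This is a basic problem of computational number theory \cite{PS,DHVW}, and its presumed hardness is used in post-quantum cryptography \cite{DvW,BGPS}. Haviv and Regev \cite{HR} solved it in time $d^{O(d)}$. Shortest and closest vectors can be found in time $2^{O(d)}$ \cite{MV}, but to our knowledge no such bound was available for isomorphism of general lattices.

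There is a simple reason why $d^{O(d)}$ is hard to improve. These algorithms list an isometry-invariant family of ordered bases and try each of them. The lattice $\Z^d$ has $2^d d!$ symmetries, which permute ordered bases freely. Every such family for $\Z^d$ therefore has at least $2^dd!$ members.

\medskip
{\bf Our contribution.}
We get past this barrier by listing subspaces instead of bases. Below, $b$ is the bit length of the numbers in the input, and all algorithms are deterministic.
\begin{itemize}
\item We compute a canonical form of a rational cloud of $n$ points in dimension $d$ in time $2^{O(d)}\,n\,b^{O(1)}$. The cost of this complete invariant is single-exponential in the dimension and linear in the number of points.
\item We compute a canonical form and the automorphism group of a lattice of rank $d$ in time $2^{O(d)}b^{O(1)}$. This solves the Lattice Isomorphism Problem in single-exponential time.
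\item We prove that every lattice has an invariant family of $2^{O(d)}$ subspaces of dimension between $d/3$ and $2d/3$, which can be computed in single-exponential time. This is the main new ingredient. Its proof is elementary, and we do not use the classification of finite simple groups anywhere.
\item We obtain the same running time for affine and for unimodular equivalence of finite subsets of $\Z^d$, and hence of lattice polytopes given by their vertices.
\end{itemize}

\medskip
{\bf Further related results.}
Luks \cite{Luks99} tested isomorphism of hypergraphs on $d$ vertices in time $2^{O(d)}$, and Schweitzer and Wiebking \cite{SW} obtained canonical forms within this bound. Hypergraphs are a special case of our problem, in which a set of $d$ coordinates is given and only has to be permuted. Sections \ref{sec:matrix} and \ref{sec:clouds} adapt to linear groups the halving recursion and the use of cosets as labels from this line of work, which goes back to \cite{Luks82,BL}. In that setting one halves the domain by choosing a subset. In a lattice there are no preferred coordinates to choose from, and the splitting theorem provides the substitute.

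Several other ideas that we use have earlier sources. Graphs of close pairs are a standard tool in congruence testing \cite{Aku,BK,KR}. Fixing a large clique in order to make the remaining inner products small is familiar from the study of equiangular lines \cite{BDKS}. Our bounds for spherical codes are of a known type \cite{DGS,KL,Balla}, and we prove them only to have the required uniformity. Describing a lattice by two orthogonal pieces and their ``glue'' is classical \cite{CS}. Finally, the special case of recognizing rotations of $\Z^d$ was already known to take single-exponential time \cite{BGPS}.

\section{Formal Statement of the Main Result}
\label{sec:statement}

A \defin{form} of rank $d$ is a positive definite symmetric matrix $Q\in\Q^{d\times d}$. It turns $\R^d$ into a Euclidean space and $\Z^d$ into a lattice. All our lattices are given in this way. The finite group of symmetries of this lattice is
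\[
\Aut(Q)=\{g\in\GL_d(\Z)\mid g^TQg=Q\}.
\]
A \defin{rational cloud} is a form $Q$ together with a finite nonempty set $S\subseteq\Z^d$. It has \defin{precision} $b\ge2$ if the coordinates of its points, a common denominator of the entries of $Q$, and the corresponding numerators are all less than $2^b$ in absolute value. If $n=|S|$, then $\log_2 n\le (b+1)d$, so logarithmic factors in $n$ do not affect our bounds.

Every cloud with rational squared distances has such a description. Put the origin at one of its points, choose a basis among the others, and clear denominators by Cramer's rule. If the squared distances are $b$-bit integers, the resulting precision is $\poly(d)\,b$.

\begin{Theorem}[Main Theorem]\label{main}
There is a deterministic algorithm which, given a rational cloud $S$ with $n$ points, dimension $d$ and precision $b$, computes in time
\[
2^{O(d)}\cdot n\cdot b^{O(1)}
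\]
a rational cloud $\Can(S)$ and an isometry from $S$ to $\Can(S)$. Two clouds $S$ and $S'$ are isometric if and only if $\Can(S)=\Can(S')$.
\end{Theorem}

\begin{Theorem}\label{t.lattice}
There is a deterministic algorithm which, given a lattice $L$ of rank $d$ and precision $b$, computes in time $2^{O(d)}b^{O(1)}$ a form $\Can(L)$, a basis of $L$ with Gram matrix $\Can(L)$, and generators of $\Aut(\Can(L))$. Two lattices $L$ and $L'$ are isometric if and only if $\Can(L)=\Can(L')$.
\end{Theorem}

By a \emph{subspace} of a lattice $L$ we always mean the real span of some vectors of $L$. If $L$ has rank $d$, a subspace is \defin{small} if its dimension is less than $d/3$, \defin{large} if its dimension is greater than $2d/3$, and \defin{balanced} otherwise.

\begin{Theorem}[The Splitting Theorem]\label{t.split}
There are a constant $C$ and a deterministic algorithm which, given a lattice $L$ of rank $d\ge2$ and precision $b$, computes in time $2^{O(d)}b^{O(1)}$ a nonempty set $\Split(L)$ of at most $2^{Cd}$ balanced subspaces. Every isometry from $L$ onto a lattice $L'$ maps $\Split(L)$ onto $\Split(L')$. Each subspace in $\Split(L)$ is spanned by lattice vectors whose coordinates have $\poly(d)\,b$ bits.
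\end{Theorem}

{\bf Standard tools.} We rely on the following known facts.
\begin{enumerate}
\item[(F1)] For a lattice $\Lambda$ of rank $t$, let $\Rel(\Lambda)$ be the set of its \emph{Voronoi-relevant} vectors, that is, those whose bisectors carry the facets of the Voronoi cell. They generate $\Lambda$, there are fewer than $2^{t+1}$ of them, and their lengths are at most twice the covering radius. They can be computed deterministically in time $2^{O(t)}$ times a polynomial in the input size \cite{CS,MV}.\footnote{The algorithm of \cite{MV} is stated for a rational basis. A rational Gram matrix is realized by rational vectors in a space of polynomially bounded dimension: diagonalize it over $\Q$, and use binary expansions to write each diagonal entry as a sum of rational squares.}
\item[(F2)] Let $L$ have precision $b$, and let $W$ be spanned by lattice vectors with $b$-bit coordinates. The orthogonal projections of $L$ onto $W$ and onto $W^\perp$ are lattices. Using Hermite normal forms \cite{KB}, one computes in polynomial time bases of these two lattices, and a basis of $L$ that begins with a basis of $L\cap W$. These bases have entries of $\poly(d)\,b$ bits, and they depend only on the form and on $W$.
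\item[(F3)] Reduction modulo $3$ is injective on every finite subgroup of $\GL_d(\Z)$ (Minkowski, see \cite{Serre}).
\item[(F4)] For a permutation group given by generators, a chain of point stabilizers with transversals can be computed in deterministic polynomial time, using only products and inverses of the generators \cite{FHL,Seress}.
\end{enumerate}
The least eigenvalue of a form of precision $b$ is at least $2^{-\poly(d)b}$. Hence a lattice vector of length at most $2^{b'}$ has coordinates of $\poly(d)(b+b')$ bits. In particular, the elements of $\Aut(Q)$ have entries of $\poly(d)\,b$ bits.

\medskip
{\bf Organization of the paper.}
Section \ref{sec:split} proves the Splitting Theorem. In Section \ref{sec:matrix} we use it to canonize a matrix under a given finite group. Section \ref{sec:lattice} combines these two results into a proof of Theorem \ref{t.lattice}. Section \ref{sec:clouds} proves Theorem \ref{main} and treats affine and unimodular equivalence.

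\section{Every lattice has a small invariant family of balanced subspaces}
\label{sec:split}

We maintain a family of small subspaces whose sum is large. At first it consists of the lines through the relevant vectors, so it may have about $2^d$ members. If it had only $O(d)$ members, we could try all subfamilies and would find a balanced sum. The task is to shrink the family while keeping its sum large.

To do so, we index the subspaces by points, and we repeatedly restrict attention to a sphere around one of the points. The subspaces attached to the surviving points are enlarged so that their sum does not collapse. The surviving points form spherical codes with smaller and smaller inner products, which forces their number down. We begin with this last fact.

\subsection{Points on an intersection of spheres}

Part (a) of the next lemma is an instance of the linear programming method \cite{DGS,KL}. The linear bound in part (b), and the idea of its proof, are due to Balla \cite{Balla}.

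\begin{Lemma}[The Code Lemma]\label{l.code}
Let $0<c\le1/4$, and let $y_1,\dots,y_N\in\R^d$ be unit vectors with $\langle y_i,y_j\rangle\le c$ for $i\ne j$. Then:
\begin{enumerate}
\item[(a)] $N\le c^{-22c^2d-3}$;
\item[(b)] if $c\le(4d)^{-2/3}$, then $N\le 6d$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Write $t_{ij}=\langle y_i,y_j\rangle$ and $\mu_h=N^{-2}\sum_{i,j}t_{ij}^h$. The matrix $(t_{ij}^h)$ is the Gram matrix of the symmetric tensors $y_i^{\otimes h}$. It is positive semidefinite, its trace is $N$, and its rank is at most $\binom{d+h-1}{h}$. Applying the Cauchy--Schwarz inequality to its eigenvalues gives the second of the inequalities
\begin{equation}\label{eq:welch}
\mu_h\ge0,\qquad \mu_{2h}\ge\binom{d+h-1}{h}^{-1},
\end{equation}
which is Welch's bound \cite{Welch}.

(a) Let $h=\lceil 11c^2d\rceil$, so that $1\le h\le d$. Since $4e<11$, we have
\[
\binom{d+h-1}{h}\le(2ed/h)^h\le(2c^2)^{-h}.
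\]
Thus $\mu_{2h}\ge(2c^2)^h$. By H\"older's inequality, $\mu_{2h-2}\le\mu_{2h}^{1-1/h}\le\mu_{2h}/(2c^2)$. The polynomial
\[
f(t)=t^{2h-2}(t-c)(t+2c)^2=t^{2h+1}+3ct^{2h}-4c^3t^{2h-2}
\]
is nonpositive for $t\le c$, and $f(1)\le2$. Averaging $f(t_{ij})$ over all pairs, we get
\[
\frac2N\ \ge\ \mu_{2h+1}+3c\mu_{2h}-4c^3\mu_{2h-2}\ \ge\ c\mu_{2h}\ \ge\ 2c^{2h+1}.
\]
It remains to note that $2h+1\le 22c^2d+3$.

(b) For each $i$, let $a_i$ be the sum of $|t_{ij}|$, and $s_i$ the sum of $t_{ij}^2$, over those $j$ for which $t_{ij}<0$. Let $v_i$ be the sum of $|t_{ij}|y_j$ over the same $j$. Then
\[
s_i^2=\langle v_i,y_i\rangle^2\le\|v_i\|^2\le s_i+ca_i^2,
\]
and so $s_i\le1+\sqrt c\,a_i$. From $\mu_1\ge0$ we get $\sum_ia_i\le N+cN^2$. Now \eqref{eq:welch} with $h=1$ gives
\[
\frac{N^2}{d}\le\sum_{i,j}t_{ij}^2\le N+c^2N^2+\sum_is_i\le 3N+2c^{3/2}N^2\le3N+\frac{N^2}{2d}.
\]
Hence $N\le6d$.
\end{proof}

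For an integer $\ell$ with $12\le\ell\le d$, define
\[
k(\ell)=\big\lceil 64\,(d/\ell)^{3/4}\big\rceil .
\]
What will matter is that the exponent $3/4$ is less than $1$.

\begin{Lemma}[The Sphere Lemma]\label{l.sphere}
There is a constant $d_0\ge12$ such that the following holds for $d\ge d_0$, $12\le\ell\le d$ and $k=k(\ell)$. Let $0<r_1\le\dots\le r_k$, and let $x_1,\dots,x_k\in\R^d$ satisfy $\|x_i-x_j\|=r_i$ for $i<j$. Let $Y$ be a set of points with pairwise distances at least $r_k$, such that $\|y-x_i\|=r_i$ for all $y\in Y$ and all $i$. Then $|Y|\le d\,2^{\ell/4}$.
\end{Lemma}
\begin{proof}
Let $z$ be the barycenter of $x_1,\dots,x_k$. For $y\in Y$,
\[
\|y-z\|^2=\frac1k\sum_i\|y-x_i\|^2-\frac1{k^2}\sum_{i<j}\|x_i-x_j\|^2=\frac1{k^2}\sum_{i=1}^k i\,r_i^2 .
\]
So $Y$ lies on a sphere around $z$ whose radius $R$ satisfies $0<R^2\le\frac{k+1}{2k}r_k^2$. The unit vectors $(y-z)/R$ have pairwise inner products at most
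\[
1-\frac{r_k^2}{2R^2}\le\frac1{k+1}\le c,\qquad\text{where } c=\frac1{64}(\ell/d)^{3/4}.
\]
If $\ell\le d^{1/9}$, then $c\le(4d)^{-2/3}$, and Lemma \ref{l.code}(b) gives $|Y|\le6d\le d\,2^{\ell/4}$.

Suppose that $\ell>d^{1/9}$. We have $d=\ell c^{-4/3}/256$, and $c^{2/3}\log_2(1/c)\le1$ for every $c\in(0,1)$. Lemma \ref{l.code}(a) gives
\[
\log_2|Y|\le\frac{22}{256}\,\ell\,c^{2/3}\log_2(1/c)+3\log_2(1/c)\le\frac\ell8+3\log_2(64d).
\]
This is at most $\ell/4$ if $d_0$ is large enough.
\end{proof}

\subsection{Splitting Algorithm}

If $2\le d<d_0$, we let $\Split(L)$ consist of all balanced subspaces spanned by subsets of $\Rel(L)$. This set has all the required properties, so from now on $d\ge d_0$.

We describe a procedure that makes \emph{guesses}, and we will eventually explore all of its runs. The \defin{price} of a guess is the binary logarithm of the number of options. The price of a run is the sum of the prices of its guesses. All rules will be stated in terms of the lattice, distances and subspaces, without reference to a basis. The procedure is therefore \defin{invariant}: an isometry from $L$ onto $L'$ carries the runs on $L$ to the runs on $L'$.

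\begin{Definition}
A \defin{cover} with \defin{base} $W$ is a finite family $(U_i)_{i\in I}$ of small subspaces, all containing the subspace $W$, whose sum is large. Its size is $|I|$. For $J\subseteq I$ we write $U(J)=W+\sum_{i\in J}U_i$.
\end{Definition}

We will repeatedly use the fact that
\begin{equation}\label{eq:small}
\text{the sum of two small subspaces is not large.}
\end{equation}
For example, if we remove from a cover a subfamily with small sum, then the sum of the rest is not small.

We also adopt a \defin{halting rule}. Whenever the procedure passes to a new family, its members will be small and its sum will not be small. If this sum is balanced, the run outputs it and halts. Otherwise the new family is a cover, and the run continues.

\begin{Proposition}[The Shrinking Lemma]\label{p.shrink}
Let $12\le\ell\le d$. There is an invariant procedure which, given a cover of size at most $d\,2^\ell$ with base $W$, either halts with a nonempty set of balanced subspaces or returns a cover of size at most $d\,2^{3\ell/4}$. If $W'\supseteq W$ is the last base used by a run, the price of this run is at most
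\begin{equation}\label{eq:price}
8(\dim W'-\dim W)+O\Big(\frac{d\log\ell}{\ell}+(d/\ell)^{3/4}(\ell+\log d)\Big).
\end{equation}
\end{Proposition}
\begin{proof}
Let $(U_i)_{i\in I}$ be the given cover, and put $\tau=\ell/8$. The procedure has three steps.

\medskip\noindent\textbf{\emph{Absorption step.}}
We first enlarge the base until every $U_i$ has dimension less than $\tau$ modulo the base. The function $j\mapsto(ed/j)^j$ increases on $(0,d]$. Hence, for $1\le j\le d/\tau$,
\begin{equation}\label{eq:binom}
\binom{|I|}{j}\le\Big(\frac{ed\,2^\ell}{j}\Big)^{j}\le 2^{8\tau j}(e\tau)^{d/\tau}.
\end{equation}
In particular, there are only $2^{O(d)}$ sets $J\subseteq I$ with $|J|\le d/\tau+1$. We compute $U(J)$ for all of them. If some of these subspaces are balanced, we output all the balanced ones and halt. Otherwise all of them are small, by \eqref{eq:small} and induction on $|J|$.

Let $j\ge0$ be the largest size of a set $J\subseteq I$ with
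\[
\dim U(J)\ge\dim W+\tau|J| .
\]
Clearly $j\le d/\tau$. We guess such a set $J$ of size $j$, and put $W'=U(J)$. By \eqref{eq:binom}, the price of this guess is at most $8(\dim W'-\dim W)+(d/\tau)\log_2(e\tau)$.

The subspaces $U_i'=U_i+W'=U(J\cup\{i\})$ are small, so they form a cover with base $W'$. For $i\notin J$, the maximality of $j$ gives
\[
\dim U_i'<\dim W+\tau(j+1)\le\dim W'+\tau .
\]
For $i\in J$ we have $U_i'=W'$.

\medskip\noindent\textbf{\emph{Indexing step.}}
Next we pass to a cover indexed by points. Let $\pi$ be the orthogonal projection onto $(W')^\perp$. Each lattice $\pi(L\cap U_i')$ has rank less than $\tau$. Define
\[
P=\bigcup_{i\in I}\Rel\big(\pi(L\cap U_i')\big),\qquad U_p=W'+\R p\quad\text{for }p\in P.
\]
Each $U_p$ is spanned by lattice vectors and lies in some $U'_i$, so it is small. By (F1), the $U_p$ have the same sum as the $U_i'$. Thus $(U_p)_{p\in P}$ is a cover with base $W'$, and
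\begin{equation}\label{eq:P}
|P|\le d\,2^\ell\cdot2^{\tau+1}\le d\,2^{5\ell/4}.
\end{equation}

\medskip\noindent\textbf{\emph{Thinning step.}}
Put $m=2^{\ell/2}$ and $k=k(\ell)$. Let $\Gamma_r(P)$ be the graph on $P$ that joins points at distance at most $r$. Call a connected component \emph{crowded} if it has more than $m$ points. When $|P|>m$, let $r(P)>0$ be the least $r$ for which $\Gamma_r(P)$ has a crowded component. Two properties are immediate:
\begin{enumerate}
\item[(i)] passing to a subset of $P$ cannot decrease $r(P)$;
\item[(ii)] for every $x\in P$, at most $m$ points of $P$, including $x$, are at distance less than $r(P)$ from $x$.
\end{enumerate}
We run Algorithm \ref{alg:thin}. There, $U_p^{(h)}$ denotes the sum of the subspaces $U_{p'}$ over all $p'$ that can be reached from $p$ along at most $h$ edges of the current graph $\Gamma_r(P)$.

\begin{algorithm}[ht]
\caption{Thinning step. The halting rule is applied whenever $P$ changes, and to the returned family.}\label{alg:thin}
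$i:=0$\;
\While{$i<k$ and $|P|>m$}{
 $r:=r(P)$, and $B:=$ the union of the crowded components of $\Gamma_r(P)$\;
 \uIf{$U(B)$ is small}{
   $P:=P\setminus B$\;
 }
 \uElseIf{$U(K)$ is small for every crowded component $K$}{
   \Return the family of the $U(K)$, indexed by the crowded components\;
 }
 \Else{
   $h:=$ the largest integer such that $U_p^{(h)}$ is small for all $p\in P$\;
   guess a point $x\in P$ such that $U_x^{(h+1)}$ is not small\;
   replace $U_p$ by $U_p^{(h)}$, simultaneously for all $p\in P$\;
   $P_<:=\{p\in P: \|p-x\|<r\}$ and $P_=:=\{p\in P:\|p-x\|=r\}$\;
   \lIf{$U(P_<)$ is not small}{\Return $(U_p)_{p\in P_<}$}
   $P:=P_=$, \ $i:=i+1$, \ $x_i:=x$, \ $r_i:=r$\;
 }
}
\Return $(U_p)_{p\in P}$\;
\end{algorithm}

Let us check that every new family consists of small subspaces and has a sum that is not small. In the first branch this follows from \eqref{eq:small}. In the second branch it is exactly what has been tested.

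In the third branch, all the subspaces $U_p^{(0)}=U_p$ are small, while some component has a sum that is not small. Hence $h$ and $x$ exist. The key identity is
\[
U_x^{(h+1)}=\sum_{p\in P:\ \|p-x\|\le r}U_p^{(h)} .
\]
We apply the halting rule to the family on the right as soon as $x$ has been guessed. If the run continues, then after the replacement $(U_p)_{p\in P_<\cup P_=}$ is a cover. By \eqref{eq:small}, if $U(P_<)$ is small then $U(P_=)$ is not. Each pass through the loop that does not return removes points from $P$, so the algorithm terminates.

We now bound the size of the returned cover. By \eqref{eq:P}, there are at most $|P|/m\le d\,2^{3\ell/4}$ crowded components. By (ii), we have $|P_<|\le m$. If the loop ends with $|P|\le m$, there is nothing to prove.

It remains to consider a run in which the loop ends with $i=k$. The sets $P$ are nested, so $r_1\le\dots\le r_k$ by (i). For the same reason, each $x_j$ with $j>i$, and each point of the final set $P$, is at distance exactly $r_i$ from $x_i$. By (ii), we can greedily select from the final $P$ at least $|P|/m$ points with pairwise distances at least $r_k$. This selection is only used in the analysis. The Sphere Lemma now gives
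\[
|P|\le m\cdot d\,2^{\ell/4}=d\,2^{3\ell/4}.
\]

The thinning step makes at most $k(\ell)$ guesses, each of price at most $\log_2d+5\ell/4$. Together with the price of the absorption step, this gives \eqref{eq:price}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.split}]
Start with the cover $(\R v)_{v\in\Rel(L)}$, whose base is $\{0\}$ and whose size is at most $d\,2^d$. Put $\ell_0=d$ and $\ell_{s+1}=\lceil3\ell_s/4\rceil$. Apply the Shrinking Lemma with $\ell=\ell_0,\ell_1,\dots$ for as long as $\ell_s\ge12$. In this range $\ell_{s+1}\le\frac{13}{16}\ell_s$, so there are $O(\log d)$ stages.

A run that has not halted ends with a cover of size at most $2^{12}d$. It then outputs all balanced sums of at most $d$ members of this cover. There are $2^{O(d)}$ sums to try, and at least one is balanced. Indeed, a minimal subfamily whose sum is not small has at most $d$ members, and its sum is not large by \eqref{eq:small}.

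Let $\Split(L)$ be the union of the outputs of all runs. It is nonempty, and it is respected by isometries because the procedure is invariant.

\medskip\noindent\emph{Number of runs.}
We add up \eqref{eq:price} over the stages of a run. The first terms telescope to at most $8d$. Since the $\ell_s$ decrease geometrically within $[12,d]$, we also have
\[
\sum_s\frac{d\log\ell_s}{\ell_s}=O(d),\qquad
\sum_s d^{3/4}\ell_s^{1/4}=O(d),\qquad
\sum_s (d/\ell_s)^{3/4}\log d=O(d^{3/4}\log d).
\]
So every run has price $O(d)$. If all guesses are made uniformly at random, a run of price $p$ occurs with probability $2^{-p}$. These probabilities add up to $1$, and hence there are $2^{O(d)}$ runs. Each of them outputs $2^{O(d)}$ subspaces.

\medskip\noindent\emph{Size of the numbers.}
A lattice whose real span is spanned by lattice vectors of length at most $R$ has covering radius at most $dR/2$. By (F1), the initial lines are therefore spanned by lattice vectors of length at most $d\,2^b$.

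Suppose that the base and the members of a cover are spanned by lattice vectors of length at most $R$. Taking sums preserves this property, so only the indexing step needs attention. There, each $p\in P$ has length at most $dR$, and it is the projection of a lattice vector of length at most $dR+dR/2$. Each stage thus multiplies $R$ by at most $2d$. It follows that all subspaces in a run are spanned by lattice vectors of length $d^{O(\log d)}2^b$. By (F2), all subspaces and points in the run have descriptions of $\poly(d)\,b$ bits.

\medskip\noindent\emph{Running time.}
A run handles sets of size $2^{O(d)}$. It performs $2^{O(d)}$ operations of linear algebra and calls to (F1). So one run takes time $2^{O(d)}b^{O(1)}$, and the same bound holds for all runs together.
\end{proof}

\section{Matrices can be canonized under finite groups of isometries}
\label{sec:matrix}

From now on, a \emph{group} is a subgroup $G$ of $\Aut(Q_0)$, where $Q_0$ is a given form of rank $D\le 2d$ and precision $b$. It is specified by generators. Actions of $G$ are also specified on the generators. All group elements that we construct are products of generators and their inverses, so their actions can be computed along with them.

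By (F3), $G$ is a permutation group on the $3^D$ points of $(\Z/3)^D$. By (F4), the following tasks take time $2^{O(d)}b^{O(1)}$.
\begin{itemize}
\item We can give a unique \emph{name} to a subgroup or a coset. A stabilizer chain lets us find the lexicographically least element of any coset. The name of a subgroup lists the least coset representatives at each level of its chain, and these generate the subgroup. The name of a coset consists of its least element and the name of its subgroup. We always store groups by their names, so that generating sets do not grow.
\item If an object has an orbit of size $2^{O(d)}$, we can list this orbit. We can then compute the stabilizer, by Schreier's lemma, together with representatives of its cosets.
\end{itemize}

\begin{Definition}
Let $G$ act on a set of objects that are encoded by strings. To \defin{canonize} an object $x$ under $G$ is to compute an object $x^*$, an element $g\in G$ with $gx=x^*$, and the stabilizer $G_{x^*}$. We require $x^*$ to depend only on the orbit $Gx$ and on the setting, by which we mean the group, its action, and the forms and modulus used to describe this action.
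\end{Definition}

We use the two basic reductions of Babai and Luks \cite{Luks82,BL}.

\medskip\noindent\textbf{\emph{Subgroup rule.}}
Let $H\le G$ be determined by the setting, and write $G=Hg_1\sqcup\dots\sqcup Hg_N$. Canonize each $g_ix$ under $H$, obtaining $h_ig_ix$, and let $x^*$ be the lexicographically least result. The results represent all $H$-orbits inside $Gx$, so $x^*$ depends only on $Gx$. The set $\{g\in G\mid gx=x^*\}$ is the union of the cosets $H_{x^*}h_ig_i$ over those $i$ for which $h_ig_ix=x^*$. This provides generators of $G_{x^*}$.

\medskip\noindent\textbf{\emph{Fiber rule.}}
Let $f$ be a $G$-equivariant map determined by the setting. First canonize $f(x)$ under $G$, obtaining $y^*=gf(x)$. Then canonize $gx\in f^{-1}(y^*)$ under $G_{y^*}$. Both $y^*$ and the $G_{y^*}$-orbit of $gx$ depend only on $Gx$. The stabilizer in $G$ of the result lies in $G_{y^*}$, so we have canonized $x$ under $G$.

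\medskip
The Splitting Theorem supplies the subgroups to which the first rule is applied. For a form $Q$ of rank $s\ge2$, let $W(Q)$ be the lexicographically first subspace in $\Split(L)$, where $L$ is the lattice given by $Q$.

\begin{Lemma}[The Index Lemma]\label{l.index}
Let $Q$ have rank $s$, where $2\le s\le d$, and let $\alpha\colon G\to\Aut(Q)$ be a homomorphism. The stabilizer of $W(Q)$ in $G$ has index at most $2^{Cs}$. This stabilizer and its coset representatives can be computed in time $2^{O(d)}b^{O(1)}$, where $b$ bounds the precision of the forms.
\end{Lemma}
\begin{proof}
By Theorem \ref{t.split}, the orbit of $W(Q)$ is contained in $\Split(L)$.
\end{proof}

The index is bounded in terms of $s$, however large $G$ may be. For this reason, all our recursions will satisfy, for some constant $C'$,
\begin{equation}\label{eq:rec}
N(s)\le2^{C's}\max_{1\le s'\le 2s/3}N(s'),\qquad\text{which implies}\qquad N(s)\le 2^{3C's}N(1).
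\end{equation}
They have depth $O(\log d)$. By Theorem \ref{t.split} and (F2), each level multiplies the precision by $\poly(d)$. Thus the precision never exceeds $d^{O(\log d)}b\le2^{O(d)}b$, and its growth does not affect our bounds.

\begin{Proposition}[The Matrix Lemma]\label{p.matrix}
Let $Q$ and $Q'$ be forms of ranks $s,t\le d$ and precision $b$, and let $1\le q\le2^b$. Let $\alpha\colon G\to\Aut(Q)$ and $\beta\colon G\to\Aut(Q')$ be homomorphisms. Suppose that $G$ acts on $(\Z/q)^{s\times t}$ by affine maps of the form
\begin{equation}\label{eq:action}
g\cdot x=\alpha(g)\,x\,\beta(g)^T+\gamma(g).
\end{equation}
Then any $x$ can be canonized under $G$ in time $2^{O(d)}b^{O(1)}$.
\end{Proposition}
\begin{proof}
The algorithm is recursive.

\medskip{\bfseries Case 1}: \emph{$s=t=1$.}
The action has the form $x\mapsto\pm x+\gamma(g)$. On the subgroup where $\alpha(g)\beta(g)=1$, whose index is at most $2$, the map $\gamma$ is a homomorphism to $\Z/q$. Its image is cyclic, so it is generated by $\gamma(g_0)$ for a single element $g_0$. Modulo $3$, the powers of $g_0$ lie in a vector space of dimension at most $D$, by the Cayley--Hamilton theorem. By (F3), the order of $g_0$ is then at most $3^D$. The orbit of $x$ therefore has at most $2\cdot3^D$ elements. We list it, take its least element, and compute the stabilizer.

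\medskip{\bfseries Case 2}: \emph{$s\ge2$.}
Let $W=W(Q)$, and let $H$ be its stabilizer in $G$. By the Index Lemma and the subgroup rule, it suffices to canonize at most $2^{Cs}$ matrices under $H$.

Pass to the basis of $\Z^s$ provided by (F2), which begins with a basis of $\Z^s\cap W$. In this basis, for $h\in H$,
\[
\alpha(h)=\begin{pmatrix}\alpha_{11}(h)&\alpha_{12}(h)\\0&\alpha_{22}(h)\end{pmatrix},\qquad
x=\begin{pmatrix}x_1\\x_2\end{pmatrix},\qquad
\gamma(h)=\begin{pmatrix}\gamma_1(h)\\\gamma_2(h)\end{pmatrix}.
\]
Here $\alpha_{11}$ is the action of $H$ on the lattice $\Z^s\cap W$, and $\alpha_{22}$ is its action on the projection of $\Z^s$ onto $W^\perp$. Both are actions by isometries on lattices of rank at most $2s/3$.

We apply the fiber rule to the map $x\mapsto x_2$. The block $x_2$ transforms by
\[
x_2\mapsto\alpha_{22}(h)\,x_2\,\beta(h)^T+\gamma_2(h),
\]
so it can be canonized by a recursive call. The stabilizer of the resulting $x_2^*$ acts on the fiber over $x_2^*$ by
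\[
x_1\mapsto\alpha_{11}(h)\,x_1\,\beta(h)^T+\big(\alpha_{12}(h)\,x_2^*\,\beta(h)^T+\gamma_1(h)\big).
\]
This is again of the form \eqref{eq:action}, and a second recursive call completes the task.

\medskip{\bfseries Case 3}: \emph{$s=1$ and $t\ge2$.}
Transposition exchanges the roles of $\alpha$ and $\beta$ and leads to Case 2.

\medskip
A call in Case 2 makes at most $2\cdot2^{Cs}$ recursive calls. Applying \eqref{eq:rec} first to $s$ and then to $t$, we see that there are $2^{O(s+t)}$ calls in total. Each takes time $2^{O(d)}b^{O(1)}$ apart from its subcalls.
\end{proof}

\section{Lattice isomorphism takes single-exponential time}
\label{sec:lattice}

A balanced subspace cuts a lattice into two lattices of smaller rank. We canonize the two separately, so that their costs add up. The way in which they are glued together is described by a single matrix, to which the Matrix Lemma applies.

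\begin{proof}[Proof of Theorem \ref{t.lattice}]
The case $d\le1$ is trivial, so let $d\ge2$. We write a basis as a row of vectors, so that it can be multiplied by a matrix on the right.

\medskip\noindent\textbf{\emph{Canonizing a lattice with a subspace.}}
Fix $W\in\Split(L)$, and put $s=\dim W$ and $t=d-s$. Let $A=L\cap W$, and let $B$ be the orthogonal projection of $L$ onto $W^\perp$. By recursion we obtain the forms $Q_A=\Can(A)$ and $Q_B=\Can(B)$, bases $\mathbf a$ of $A$ and $\mathbf e$ of $B$ with these Gram matrices, and the group
\[
G=\Aut(Q_A)\times\Aut(Q_B).
\]
Lift the vectors of $\mathbf e$ to $L$. The lifts have the form $\mathbf e+\mathbf ax$, where $x\in\Q^{s\times t}$ is unique modulo $\Z^{s\times t}$. Together with $\mathbf a$, they form a basis of $L$.

The other bases of $A$ and $B$ with Gram matrices $Q_A$ and $Q_B$ are $\mathbf ag^{-1}$ and $\mathbf eh^{-1}$, for $(g,h)\in G$. Since
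\[
(\mathbf e+\mathbf ax)h^{-1}=\mathbf eh^{-1}+(\mathbf ag^{-1})(gxh^{-1}),
\]
passing to these bases replaces $x$ by $gxh^{-1}$. Consequently, the $G$-orbit of $x$ in $(\Q/\Z)^{s\times t}$ depends only on the isometry class of the pair $(L,W)$. So does the least common denominator $q$ of the entries of $x$.

We apply the Matrix Lemma to $qx\in(\Z/q)^{s\times t}$, with
\[
\alpha(g,h)=g\in\Aut(Q_A),\qquad \beta(g,h)=(h^{-1})^T\in\Aut(Q_B^{-1}),\qquad\gamma=0 .
\]
It selects a representative $x^*$ of the orbit, which we write with entries in $[0,1)$. It also yields bases $\mathbf a^*$ and $\mathbf e^*$ that give rise to $x^*$. The basis $\mathbf b_W=(\mathbf a^*,\ \mathbf e^*+\mathbf a^*x^*)$ of $L$ has Gram matrix
\begin{equation}\label{eq:gram}
Q_W=\begin{pmatrix}Q_A&Q_Ax^*\\ (x^*)^TQ_A&\ Q_B+(x^*)^TQ_Ax^*\end{pmatrix},
\end{equation}
and this matrix depends only on the isometry class of $(L,W)$.

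An automorphism of $A$ and an automorphism of $B$ together define an orthogonal map of $W\oplus W^\perp$. This map preserves $L$ exactly when the corresponding element of $G$ fixes $x^*$ modulo integers. Thus the stabilizer returned by the Matrix Lemma gives all automorphisms of $L$ that preserve $W$.

\medskip\noindent\textbf{\emph{Removing the subspace.}}
Let $\Can(L)$ be the lexicographically least of the forms $Q_W$ with $W\in\Split(L)$, and let $W_0$ attain this minimum. By Theorem \ref{t.split}, isometric lattices give the same set of forms $Q_W$, and hence the same minimum. Conversely, $\Can(L)$ is the Gram matrix of the basis $\mathbf b_{W_0}$, so it determines $L$ up to isometry.

For each $W$ with $Q_W=Q_{W_0}$, the linear map $\psi_W$ that sends $\mathbf b_{W_0}$ to $\mathbf b_W$ is an automorphism of $L$. These maps and the stabilizer of $W_0$ generate all automorphisms. Indeed, let $\varphi$ be an automorphism and put $W=\varphi(W_0)$. Then $W\in\Split(L)$ and $Q_W=Q_{W_0}$. As $\dim W=\dim W_0$, the map $\psi_W$ sends $W_0$ to $W$, and so $\psi_W^{-1}\varphi$ preserves $W_0$. Writing these generators in the basis $\mathbf b_{W_0}$, we obtain $\Aut(\Can(L))$.

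\medskip\noindent\textbf{\emph{Running time.}}
We make at most $2\cdot2^{Cd}$ recursive calls, on lattices of rank at most $2d/3$. By \eqref{eq:rec}, the total number of calls is $2^{O(d)}$. Their inputs have precision $d^{O(\log d)}b$.

The same is true of their outputs. The denominator of the input form is a denominator for every Gram matrix of $L$. By \eqref{eq:gram}, the entries of $Q_W$ exceed the largest entry of $Q_A$ and $Q_B$ by a factor of at most $d^2+1$. Moreover, $q$ divides a common denominator of the matrix of the orthogonal projection onto $W$, written in a basis of $L$. Hence Theorem \ref{t.split} and the Matrix Lemma show that each call takes time $2^{O(d)}b^{O(1)}$ apart from its subcalls.
\end{proof}

\section{Proof of Main Theorem}
\label{sec:clouds}

After canonizing the lattice generated by a cloud, we still have to canonize the cloud under the automorphism group of this lattice. That group may have $2^dd!$ elements, so we cannot try them all. We use the Splitting Theorem once more.

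Fix a form $Q_0$ of rank $d$ and the group $\widehat G=\Aut(Q_0)$.

\begin{Definition}
A \defin{label} is a pair $(c,uK)$, where $c$ is a string and $uK$ is a left coset of a subgroup $K\le\widehat G$. The group $\widehat G$ acts on labels by $g(c,uK)=(c,guK)$. A \defin{labeled set} in a lattice is a finite set of lattice points, each carrying a label. If $G\le\widehat G$ acts on the lattice, then it acts on labeled sets by moving both the points and the labels.
\end{Definition}

A label will stand for a part of the cloud that has already been processed. The string records the shape of this part, and the coset records its position.

\begin{Lemma}[The Label Lemma]\label{l.label}
A label can be canonized under any group $G\le\widehat G$ in time $2^{O(d)}b^{O(1)}$, not counting the time needed to copy its string.
\end{Lemma}
\begin{proof}
Let the label be $(c,uK)$. Both $c$ and $K$ are constant on its orbit. Let $G\times K\le\Aut(Q_0\oplus Q_0)$ act on $(\Z/3)^{d\times d}$ by $(g,k)\cdot x=gxk^{-1}$. This is of the form \eqref{eq:action}, with the forms $Q_0$ and $Q_0^{-1}$.

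The orbit of $u$ modulo $3$ is the reduction of the double coset $GuK\subseteq\widehat G$, on which reduction is injective by (F3). The Matrix Lemma therefore finds an element $u^*=guk^{-1}$ that depends only on the setting and on this double coset. We return the label $(c,u^*K)$ and the element $g$. An element $g'\in G$ fixes $u^*K$ exactly when $g'u^*k'^{-1}=u^*$ for some $k'\in K$. So the stabilizer of the label is the projection to $G$ of the stabilizer of $u^*$.
\end{proof}

\begin{Proposition}[The Set Lemma]\label{p.set}
A set of $n$ points of $\Z^d$ with $b$-bit coordinates can be canonized under $\widehat G$ in time $2^{O(d)}\,n\,b^{O(1)}$.
\end{Proposition}
\begin{proof}
Give every point the label that consists of the empty string and the coset $\widehat G$. We solve the following more general problem by recursion on $s$. We are given a group $G\le\widehat G$, an action of $G$ by isometries on a lattice $A$ with form $Q$ of rank $s\le d$, and a labeled set $X$ in $A$. We have to canonize $X$ under $G$.

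\medskip{\bfseries Case 1}: \emph{$s=1$.}
The subgroup that acts trivially on $A\cong\Z$ has index at most $2$. By the subgroup rule, we may assume that it is all of $G$. The points of $X$ are then fixed, and only their labels move. We sort the points and canonize their labels one after another, using the fiber rule and the Label Lemma. We keep the product of the group elements found so far, and apply it to a label when that label is processed. Later group elements do not move it again. This takes $|X|$ applications of the Label Lemma.

\medskip{\bfseries Case 2}: \emph{$s\ge2$.}
By the Index Lemma and the subgroup rule, the problem reduces to at most $2^{Cs}$ instances in which $G$ preserves $W=W(Q)$. Consider one of them.

Let $A_1$ and $A_2$ be the orthogonal projections of $A$ onto $W$ and $W^\perp$, with the bases provided by (F2). Both have rank at most $2s/3$, the group $G$ acts on both by isometries, and $A\subseteq A_1\oplus A_2$. For $y\in A_2$, consider the fiber
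\[
X_y=\{z\in A_1\mid z+y\in X\},
\]
in which $z$ carries the label of $z+y$. These are labeled sets in $A_1$, and $(gX)_{gy}=gX_y$ for all $g\in G$.

We canonize each nonempty fiber $Z=X_y$ under $G$ by a recursive call. If the call returns $Z^*=g_ZZ$, we form the label
\[
\lambda(Z)=\big(\text{the encoding of }Z^*,\ \ g_Z^{-1}G_{Z^*}\big).
\]
Its coset is $\{g\in G\mid gZ^*=Z\}$. It follows that $\lambda(gZ)=g\lambda(Z)$ for $g\in G$, and that $\lambda(Z)$ determines $Z$.

Let $\overline X$ be the labeled set in $A_2$ formed by the points $y$ with $X_y\neq\varnothing$, where $y$ has the label $\lambda(X_y)$. By the previous paragraph, the map $X\mapsto\overline X$ is injective and $G$-equivariant. We canonize $\overline X$ under $G$ by one more recursive call. If it returns $g\overline X$, we return $gX$, together with the same element $g$ and the same stabilizer.

\medskip\noindent\emph{Running time.}
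Give each original point weight $1$, and give a point $y$ of $\overline X$ the total weight of $X_y$. Passing from $X$ to $\overline X$ multiplies the length of the encoding by at most a constant, and adds $2^{O(d)}b$ bits per point. Since the recursion has depth $O(\log d)$, every labeled set of weight $w$ that occurs has an encoding of length at most $2^{O(d)}wb$. Apart from its subcalls, a call of weight $w$ therefore takes time $2^{O(d)}\,w\,b^{O(1)}$, including sorting.

A call of rank $s$ and weight $w$ makes subcalls of rank at most $2s/3$ and of total weight at most $2\cdot2^{Cs}w$. By \eqref{eq:rec}, the total weight of all calls is $2^{O(d)}n$.
\end{proof}

Say that two pairs $(Q,X)$ and $(Q',X')$, each consisting of a form and a finite subset of $\Z^d$, are \emph{equivalent} if $g^TQ'g=Q$ and $gX=X'$ for some $g\in\GL_d(\Z)$.

\begin{Proposition}\label{p.pair}
A canonical representative of the equivalence class of $(Q,X)$, together with a matrix realizing the equivalence, can be computed in time $2^{O(d)}\,|X|\,b^{O(1)}$ for nonempty $X$.
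\end{Proposition}
\begin{proof}
Apply Theorem \ref{t.lattice} to the lattice given by $Q$. We get a form $Q_0$, a basis with Gram matrix $Q_0$, and the group $\widehat G=\Aut(Q_0)$. Write $X$ in this basis. Any two bases with Gram matrix $Q_0$ differ by an element of $\widehat G$. Hence the $\widehat G$-orbit of the resulting set depends only on the equivalence class of $(Q,X)$. The Set Lemma selects a representative $X^*$ of this orbit, and we return $(Q_0,X^*)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume that $n\ge2$. Let $\sigma$ be the sum of the points of $S$, and put
\[
X=\{np-\sigma\mid p\in S\}\subseteq\Z^d .
\]
This is the cloud $S$, centered at its barycenter and scaled by $n$.

Let $L$ be the lattice generated by $X$. We compute a basis of $L$ by adding the points one at a time and keeping a Hermite normal form. The determinant of each intermediate lattice is at most the product of the lengths of a maximal independent subset of its generators. So all entries have $\poly(d)\,b$ bits, and this step takes time $n\cdot\poly(d,b)$.

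Apply Proposition \ref{p.pair} to $L$ and $X$, obtaining $(Q_0,X^*)$. Let $\Can(S)$ be the cloud with form $Q_0/n^2$ and point set $X^*$. It is isometric to $S$, and we have computed an isometry. In particular, $\Can(S)=\Can(S')$ implies that $S$ and $S'$ are isometric.

Conversely, a distance-preserving bijection from $S$ to $S'$ extends to an isometry of their affine hulls, and it maps barycenter to barycenter. Its linear part maps $X$ onto $X'$, and hence $L$ onto $L'$. The two pairs are then equivalent, so $\Can(S)=\Can(S')$.
\end{proof}

\begin{Remark}
The points may carry colors of $b$ bits, such as atom types. It suffices to use the colors as the initial strings in the Set Lemma. The stabilizer computed there is the symmetry group of the cloud.
\end{Remark}

Two subsets of $\Z^d$ are \emph{affinely equivalent} if one is the image of the other under an invertible map $x\mapsto gx+v$. They are \emph{unimodularly equivalent} if one can take $g\in\GL_d(\Z)$ and $v\in\Z^d$.

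\begin{Corollary}
Affine equivalence and unimodular equivalence of two sets of $n$ points of $\Z^d$, with $b$-bit coordinates and affine hull $\R^d$, can be decided in time $2^{O(d)}\,n\,b^{O(1)}$.
\end{Corollary}
\begin{proof}
Given such a set $S$, define $X$ as above and put $Q=\big(\sum_{x\in X}xx^T\big)^{-1}$. Define $X'$ and $Q'$ in the same way for the second set $S'$. An invertible matrix $g$ is the linear part of an affine equivalence from $S$ to $S'$ exactly when $gX=X'$. In that case $g^TQ'g=Q$.

Thus $S$ and $S'$ are affinely equivalent exactly when the rational clouds $(Q,S)$ and $(Q',S')$ are isometric. If $g$ is integral, then the translation vector is integral as well. So $S$ and $S'$ are unimodularly equivalent exactly when the pairs $(Q,X)$ and $(Q',X')$ are equivalent. Now apply Theorem \ref{main} and Proposition \ref{p.pair}.
\end{proof}

\section{Conclusion and open problems}

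A complete isometry invariant of a rational cloud can be computed at a cost of $2^{O(d)}b^{O(1)}$ per point. Isomorphism of lattices, like the shortest and closest vector problems, can be solved in deterministic single-exponential time. We have not optimized the constant in the exponent. It is large, and our algorithm does not affect the concrete security estimates of lattice-based schemes. The algorithm also uses exponential space, whereas that of \cite{HR} runs in polynomial space. It would be interesting to know how close isomorphism can come to the cost of finding a shortest vector.

Our proof uses rationality in an essential way. Relevant vectors give every subspace of dimension $t$ an invariant spanning set of size $2^{O(t)}$, and regular polygons show that such sets need not exist for real clouds. We leave open whether $2^{O(d)}n^{O(1)}$ arithmetic operations suffice for arbitrary real coordinates.

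Finally, our invariant is exact but not continuous, and it lies outside the WL hierarchy. It does not determine the least complete order of the WL test, which was asked for in \cite{DKRPB}. For applications to learning, the natural next question is whether some continuous complete invariant has single-exponential cost in the dimension.

\end{document}
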